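\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ft}{\mathcal{F}^t}
\newcommand{\oq}{\overline{q}}

\title{An Elementary Proof of Convergence for Trial-Offer Markets\\
with Sublinear Popularity Signals and a Static Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper revisits trial-offer markets in which the social signal of a
product is the $r$-th power of its market share, with $0<r<1$. For a static
ranking and positive appeals, qualities, and visibilities, the main theorem
of Maldonado, Van Hentenryck, Berbeglia, and Berbeglia states that the market
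shares converge almost surely to an explicit equilibrium that does not depend
on the appeals. The paper proves this theorem in about a page. The inequality
of arithmetic and geometric means makes it possible to study each product on
its own, and one expectation then shows that no product stays below its
equilibrium share. Since the shares add up to one, they converge. The only
results needed from probability are Markov's inequality and the first
Borel--Cantelli lemma. Under the same assumptions on the signal and the
products, the argument also shows that every product keeps a positive share
when the ranking is revised after each purchase.
\end{abstract}

\smallskip
\noindent\textbf{Keywords.} Social influence, popularity signals, nonlinear
P\'olya urns, almost sure convergence, ranking policies.

\section{Introduction}

In a Trial-Offer (T-O) market, a customer samples a product and then decides
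whether to buy it. What she samples depends on where the products are
displayed and on how often they have been bought. The \textsc{MusicLab}
experiments of Salganik et al.~\cite{Salganik} showed that this feedback can
make success hard to predict, which raises the question of when a market
forgets its early history.

Maldonado et al.~\cite{Maldonado} studied this question by extending a model
of Krumme et al.~\cite{Krumme}. In their market, if the current shares are
$\phi=(\phi_1,\dots,\phi_n)$, the next purchase is product $i$ with
probability
\begin{equation}\label{eq:p}
p_i(\phi)=\frac{\oq_i\,\phi_i^{\,r}}{\sum_{j=1}^n\oq_j\,\phi_j^{\,r}},
\end{equation}
where $\oq_i>0$ is the quality of product $i$ multiplied by the visibility of
its position. Their main result \cite[Theorem~5.3]{Maldonado} is that, for
$0<r<1$, a static ranking, and positive initial shares, the market converges
almost surely to the point $\phi^*$ with coordinates
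\begin{equation}\label{eq:star}
\phi_i^*=\frac{\oq_i^{\,1/(1-r)}}{\sum_{j=1}^n\oq_j^{\,1/(1-r)}}.
\end{equation}

Earlier proofs pass through a differential equation or through a process in
continuous time. The objective of this paper is to obtain the theorem
directly from Equation~\eqref{eq:p}. Its contributions, all for $0<r<1$ and
positive appeals, qualities, and visibilities, are the following.

\begin{enumerate}
\item The theorem is given \emph{a short and self-contained proof}, for any
number of products and any static ranking. The proof has two steps: the
inequality $p_i(\phi)\ge(\phi_i^*)^{1-r}\phi_i^{\,r}$, from which the shares
of the other products are absent, and a first-moment estimate that turns this
inequality into $\liminf_t\phi_i^t\ge\phi_i^*$.

\item The same two steps bound the probability that a market with a static
ranking is far from $\phi^*$ after $t$ purchases. They also show that, if the
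ranking is revised after each purchase, \emph{every product obtains in the
long run at least the share it would receive under its least favourable
static ranking}.
\end{enumerate}

\noindent
Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:model} specifies the model. The proof occupies
Sections~\ref{sec:one} and~\ref{sec:equilibrium}.
Section~\ref{sec:additional} derives the two by-products, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Maldonado et al.~\cite{Maldonado} view the market as a Robbins--Monro
algorithm. They invoke Bena\"im's theorem on chain transitive limit
sets~\cite{Benaim}, integrate the equation $\dot\phi=p(\phi)-\phi$, and argue
by induction on the number of products, starting from a one-dimensional
theorem of Renlund~\cite{Renlund}. Zhu et al.~\cite[Theorem~3.4]{Zhu} gave a
second proof, which identifies the map $p$ with a step of mirror descent and
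then applies stochastic approximation. The boundary of the simplex is a
delicate point for this method, since $p$ is not Lipschitz there and every
face contains an equilibrium.

The market is also a nonlinear P\'olya urn, and the simplest earlier proof
that we know comes from that literature. It uses Rubin's exponential
embedding, published by Davis~\cite{Davis}; Gottfried and
Grosskinsky~\cite[Section~4]{Gottfried} develop it for general asymmetric
feedback. One constructs $n$ independent birth processes in continuous time
and checks that their joint jump chain is the urn. One then establishes a
strong law for the jump times, which are sums of exponential variables with
different rates, and inverts it to find the growth of each process.

Three ingredients of the present proof have antecedents. First, lower bounds
for a single colour are used to keep urns on graphs away from the boundary,
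by Couzini\'e and Hirsch~\cite[Lemma~3.6]{Couzinie} and by
Qin~\cite[Proposition~3.1]{Qin}. Qin's argument is the closest to ours and
contains a continuous-time counterpart of Lemma~\ref{lem:one}. It relies on a
coupling with a birth process, Kolmogorov's convergence theorem, and
Kronecker's lemma. The bound obtained there is in general smaller than the
limit, which is then identified by stochastic approximation. Second, the
inequality behind Lemma~\ref{lem:amgm} says that $\phi^*$ maximises
$\sum_j\oq_j\phi_j^{\,r}$ on the simplex, as was observed by Zhu et
al.~\cite[Theorem~3.1]{Zhu}. Third, products like the function $g$ of
Section~\ref{sec:one} occur in an identity of T\'oth~\cite{Toth} for
two-colour urns. They are multiplicative versions of the sums of reciprocal
weights that are common in the study of reinforced processes (see, e.g.,
\cite{Launay,Tarres}).

What this paper adds is the observation that, \emph{with the best constant,
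the lower bound for a single product is already the whole theorem}, together
with a first-moment proof of that bound. The resulting argument needs no
auxiliary process, law of large numbers, or martingale convergence theorem.
None of the results cited in this section is used below.

\section{The Trial-Offer Model}\label{sec:model}

The model is that of~\cite{Maldonado}, and $0<r<1$ throughout. There are $n$
products and $n$ positions. Product $i$ has an \emph{appeal} $a_i>0$, which
need not be an integer, and a \emph{quality} $q_i\in(0,1]$. Position $k$ has
a \emph{visibility} $v_k>0$. A \emph{ranking} is a permutation $\sigma$ that
places product $i$ in position $\sigma(i)$. Unless stated otherwise, the
ranking is static, and we write $\oq_i=v_{\sigma(i)}q_i$.

Time is counted in purchases. Let $X_i^t$ be the number of times that product
$i$ occurs among the first $t$ purchases, and let $\Ft$ be the history of the
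market up to purchase $t$. The appeals serve as initial counts, so the market
shares are
\begin{equation}\label{eq:share}
\phi_i^t=\frac{a_i+X_i^t}{A+t},\qquad\text{where } A=\sum_{j=1}^n a_j .
\end{equation}
They are positive and add up to one. Every interior point of the simplex is a
possible value of $\phi^0$.

A customer who faces the shares $\phi$ tries product $i$ with probability
\[
P_i(\phi)=\frac{v_{\sigma(i)}\phi_i^{\,r}}{\sum_j v_{\sigma(j)}\phi_j^{\,r}}
\]
and then buys it with probability $q_i$. Until somebody buys, the shares do
not change and the customers repeat this experiment independently. Hence a
purchase occurs almost surely, and it is product $i$ with probability
$q_iP_i(\phi)/\sum_jq_jP_j(\phi)$. This is the probability $p_i(\phi)$ of
Equation~\eqref{eq:p}.

\section{Trial-Offer Markets, One Product at a Time}\label{sec:one}

This section contains the probabilistic part of the proof. The lemma below
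concerns a single product. It applies to any random sequence of purchases
with shares given by Equation~\eqref{eq:share}, whatever happens to the other
products.

\begin{lemma}\label{lem:one}
Fix a product $i$ and a constant $c\in(0,1]$. Suppose that, for every
$t\ge0$, the conditional probability $\pi_t$, given $\Ft$, that purchase
$t+1$ is product $i$ satisfies
\[
\pi_t\ \ge\ c^{1-r}(\phi_i^t)^r .
\]
Then $\liminf_{t\to\infty}\phi_i^t\ge c$ almost surely.
\end{lemma}

\begin{proof}
Let $\lambda=a_i^r/2$ and define
\[
g(m)=\prod_{k=0}^{m-1}\Bigl(1-\frac{\lambda}{(a_i+k)^r}\Bigr),
\qquad
h(t)=\prod_{k=0}^{t-1}\Bigl(1-\frac{\lambda c^{1-r}}{(A+k)^r}\Bigr),
\]
with $g(0)=h(0)=1$. All the factors lie in $[\frac12,1)$, so $g$ is positive
and decreasing. A purchase of product $i$ multiplies $g(X_i^t)$ by
$1-\lambda/(a_i+X_i^t)^r$, and any other purchase leaves it unchanged. By the
hypothesis and Equation~\eqref{eq:share},
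\[
\EE\bigl[g(X_i^{t+1})\mid\Ft\bigr]
= g(X_i^t)\Bigl(1-\frac{\lambda\,\pi_t}{(a_i+X_i^t)^r}\Bigr)
\le g(X_i^t)\Bigl(1-\frac{\lambda c^{1-r}}{(A+t)^r}\Bigr).
\]
The last factor is deterministic, and hence $\EE[g(X_i^t)]\le h(t)$ for all
$t$.

Since $\log(1-x)\sim-x$ as $x\to0$ and
$\sum_{k=1}^m k^{-r}\sim m^{1-r}/(1-r)\to\infty$, we have
\[
\log g(m)\sim-\frac{\lambda}{1-r}\,m^{1-r},
\qquad
\log h(t)\sim-\frac{\lambda}{1-r}\,(ct)^{1-r}.
\]
For fixed $\theta\in(0,c)$, Markov's inequality therefore gives
\begin{equation}\label{eq:tail}
\Pr[X_i^t\le\theta t]
\le\frac{h(t)}{g(\lfloor\theta t\rfloor)}
=\exp\Bigl(-\frac{\lambda}{1-r}
\bigl(c^{1-r}-\theta^{1-r}+o(1)\bigr)\,t^{1-r}\Bigr).
\end{equation}
These probabilities have a finite sum. By the Borel--Cantelli lemma, almost
surely $X_i^t>\theta t$ for all large $t$, and so
$\liminf_t\phi_i^t\ge\theta$. It remains to let $\theta$ increase to $c$
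along a sequence.
\end{proof}

\begin{remark}
The function $g$ is chosen to produce a cancellation. A product with count
$d=a_i+X_i^t$ is bought with probability at least a multiple of $d^{\,r}$,
while a purchase lowers $g$ by the fraction $\lambda d^{-r}$. The guaranteed
relative decrease is thus the same for every $d$, which is why shares close
to zero need no separate treatment.
\end{remark}

\section{The Equilibrium of Trial-Offer Markets}\label{sec:equilibrium}

This section shows that every product satisfies the hypothesis of
Lemma~\ref{lem:one}, with $c$ equal to its share in the point $\phi^*$ of
Equation~\eqref{eq:star}.

\begin{lemma}\label{lem:amgm}
For every vector $\phi$ of market shares and every product $i$,
\[
p_i(\phi)\ \ge\ (\phi_i^*)^{1-r}\phi_i^{\,r}.
\]
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:star}, the numbers $\oq_j$ are proportional to the
numbers $(\phi_j^*)^{1-r}$. Hence
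\begin{equation}\label{eq:normal}
p_i(\phi)=\frac{(\phi_i^*)^{1-r}\phi_i^{\,r}}
{\sum_j(\phi_j^*)^{1-r}\phi_j^{\,r}}.
\end{equation}
By the weighted inequality of arithmetic and geometric means, the denominator
is at most $\sum_j\bigl((1-r)\phi_j^*+r\phi_j\bigr)=1$.
\end{proof}

\noindent
The main theorem of Maldonado et al.\ now follows.

\begin{theorem}[{\cite[Theorem~5.3]{Maldonado}}]\label{thm:main}
Consider a T-O market with positive appeals, qualities, and visibilities, a
static ranking, and the social signal $x^r$, where $0<r<1$. Then
$\phi^t\to\phi^*$ almost surely.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:amgm} and~\ref{lem:one}, almost surely
$\liminf_t\phi_i^t\ge\phi_i^*$ for all $i$. Since the shares add up to one,
on the same event
\[
\limsup_{t\to\infty}\phi_i^t
\le 1-\sum_{j\ne i}\liminf_{t\to\infty}\phi_j^t
\le 1-\sum_{j\ne i}\phi_j^*=\phi_i^*. \qedhere
\]
\end{proof}

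\begin{remark}
The limit is the only equilibrium in the interior of the simplex.
Equation~\eqref{eq:normal} shows that $p(\phi^*)=\phi^*$. Conversely, if
$p(\phi)=\phi$ and all the $\phi_i$ are positive, Lemma~\ref{lem:amgm} gives
$\phi_i\ge\phi_i^*$ for all $i$, which forces $\phi=\phi^*$.
\end{remark}

\section{Additional Observations}\label{sec:additional}

\paragraph{The Probability of a Deviation}
The proof also measures how predictable the market is after $t$ purchases.
Related tail estimates, for the duration of a competition between two
colours, were obtained by Jiang et al.~\cite{Jiang}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for every $\epsilon>0$ there
is a constant $\kappa>0$, depending on $\epsilon$ and on the market, such
that, for all large $t$,
\[
\Pr\Bigl[\max_i|\phi_i^t-\phi_i^*|>\epsilon\Bigr]\le\exp(-\kappa\,t^{1-r}).
\]
\end{corollary}

\begin{proof}
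Choose $\delta>0$ smaller than $\epsilon/n$ and than every $\phi_j^*$. By
Equation~\eqref{eq:tail} and a union bound, there is $\kappa>0$ such that,
for large $t$, the inequalities $X_j^t>(\phi_j^*-\delta)t$ all hold with
probability at least $1-\exp(-\kappa t^{1-r})$. For large $t$, they imply
$\phi_j^t\ge\phi_j^*-\epsilon/n$ for all $j$. As the shares add up to one,
they then also imply $\phi_j^t\le\phi_j^*+\epsilon$ for all $j$.
\end{proof}

\paragraph{Dynamic Rankings}
Suppose now that, after purchase $t$, the firm selects a ranking $\sigma_t$
as a function of $\Ft$ and keeps it until the next purchase. An example is
the popularity ranking, which is examined by simulation in~\cite{Maldonado}.
The weight of a product may then depend on the sales of its competitors, but
Lemma~\ref{lem:one} still applies. Write $\phi^*(\sigma)$ for the
point~\eqref{eq:star} associated with the ranking $\sigma$.

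\begin{corollary}
Let $0<r<1$ and let the appeals, qualities, and visibilities be positive.
Under any ranking policy of this kind, almost surely
\[
\liminf_{t\to\infty}\phi_i^t\ \ge\ \min_\sigma\phi_i^*(\sigma)\ >\ 0
\qquad\text{for every product } i.
\]
\end{corollary}

\begin{proof}
Let $c=\min_\sigma\phi_i^*(\sigma)$, a minimum of finitely many positive
numbers. Lemma~\ref{lem:amgm}, applied to the ranking $\sigma_t$, gives
$\pi_t\ge\phi_i^*(\sigma_t)^{1-r}(\phi_i^t)^r\ge c^{1-r}(\phi_i^t)^r$. The
claim follows from Lemma~\ref{lem:one}.
\end{proof}

\noindent
No larger bound holds for all policies: by Theorem~\ref{thm:main}, the bound
for product $i$ is attained by a static ranking that minimises
$\phi_i^*(\sigma)$.

\section{Discussion and Conclusion}\label{sec:conclusion}

This paper gave an elementary proof that a T-O market with positive
parameters, a static ranking, and the signal $x^r$, $0<r<1$, converges to its
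inner equilibrium. The proof also suggests a way to read the theorem. Each
product secures a certain long-run share however the rest of the market is
divided, and these guarantees add up to the whole market, so nothing is left
for the appeals or the early purchases to decide.

Under a dynamic ranking, the guarantees survive but may add up to less than
one. The argument then excludes a monopoly when there are at least two
products, but it does not identify a limit. Both lemmas use $r<1$, and linear
and superlinear signals, for which we refer to~\cite{Gottfried,Maldonado},
are not treated here.

\begin{thebibliography}{99}

\bibitem{Benaim}
M.~Bena\"im.
\newblock Dynamics of stochastic approximation algorithms.
\newblock In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68.
Springer, 1999.

\bibitem{Couzinie}
Y.~Couzini\'e and C.~Hirsch.
\newblock Weakly reinforced P\'olya urns on countable networks.
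\newblock arXiv:2010.03347, 2020.

\bibitem{Davis}
B.~Davis.
\newblock Reinforced random walk.
\newblock \emph{Probability Theory and Related Fields}, 84:203--229, 1990.

\bibitem{Gottfried}
T.~Gottfried and S.~Grosskinsky.
\newblock Asymptotics of generalized P\'olya urns with non-linear feedback.
\newblock arXiv:2303.01210, 2023.

\bibitem{Jiang}
B.~Jiang, D.~R. Figueiredo, B.~Ribeiro, and D.~Towsley.
\newblock On the duration and intensity of competitions in nonlinear P\'olya
urn processes with fitness.
\newblock arXiv:1604.02097, 2016.

\bibitem{Krumme}
C.~Krumme, M.~Cebrian, G.~Pickard, and S.~Pentland.
\newblock Quantifying social influence in an online cultural market.
\newblock \emph{PLoS ONE}, 7(5), 2012.

\bibitem{Launay}
M.~Launay.
\newblock Urns with simultaneous drawing.
\newblock arXiv:1201.3495, 2012.

\bibitem{Maldonado}
F.~Maldonado, P.~Van~Hentenryck, G.~Berbeglia, and F.~Berbeglia.
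\newblock Popularity signals in trial-offer markets with social influence and
position bias.
\newblock arXiv:1512.07251, 2015.

\bibitem{Qin}
S.~Qin.
\newblock Homogenization of weakly reinforced P\'olya urns on countable
networks.
\newblock arXiv:2610.11780, 2026.

\bibitem{Renlund}
H.~Renlund.
\newblock Generalized P\'olya urns via stochastic approximation.
\newblock arXiv:1002.3716, 2010.

\bibitem{Salganik}
M.~J. Salganik, P.~S. Dodds, and D.~J. Watts.
\newblock Experimental study of inequality and unpredictability in an
artificial cultural market.
\newblock \emph{Science}, 311(5762):854--856, 2006.

\bibitem{Tarres}
P.~Tarr\`es.
\newblock Localization of reinforced random walks.
\newblock arXiv:1103.5536, 2011.

\bibitem{Toth}
B.~T\'oth.
\newblock Generalized Ray--Knight theory and limit theorems for
self-interacting random walks on $\mathbb{Z}^1$.
\newblock \emph{Annals of Probability}, 24(3):1324--1367, 1996.

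\bibitem{Zhu}
H.~Zhu, Y.~K. Cheung, and L.~Xie.
\newblock Stability and efficiency of personalised cultural markets.
\newblock arXiv:2302.06226, 2023.

\end{thebibliography}
\end{document}
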